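# The Optimal Convergence Rate of Distributed Coupling Constrained Optimization with Lagged Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed convex optimization with coupled inequality constraints over time-varying directed networks. The buffering drift-plus-penalty (B-DPP) algorithm of Wang, Zhu, Ou, and Lu becomes feasible in finite time and has $O(1/\sqrt t)$ objective error. We determine how far this rate can be improved when the agents do not switch decisions simultaneously, so that feasibility must hold for decisions whose iteration indices differ by up to $D_t=\lceil ct^\nu\rceil$, where $0\le\nu\le1$ and $D_t\le t$ eventually. With $N$ agents, local bounds $F,G$, and Slater margin $\epsilon\le NF/6$, the best worst-case error bound valid for all large $t$ is
$$\Theta\Big(\frac{N^2FG}{\epsilon}\cdot\frac{D_t}{t\,\ln t\,\ln\ln t\,\ln\ln\ln t\cdots}\Big).$$
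A deterministic algorithm attains it with one-bit messages. With two coupled constraints, no randomized algorithm improves it by more than an absolute constant, even with $2^t$-bit messages. If arbitrary finite message lengths are allowed, a regular rate $e_t$ is attainable exactly when $\sum_te_t/D_t=\infty$. We also show that B-DPP tolerates lags of order $\sqrt t$. For such lags its exponent $1/2$ is optimal among algorithms that use finite messages or depend continuously on the costs.

## I. Introduction

When agents share a power line or a data center, their decisions must jointly respect its capacity. A distributed algorithm for such a system should therefore produce feasible decisions after finitely many iterations, and keep them feasible while it reduces the cost.

The B-DPP algorithm [1] does so over time-varying directed networks, with $O(1/\sqrt t)$ objective error. Rates of $O(1/t)$ are known for fixed networks [2] and, in the dual objective under strong convexity, for time-varying ones [3]. The methods in [4]–[6] are feasible at every iteration, and [6] allows delayed messages. Existing lower bounds count the rounds needed by span-based algorithms [7], [8] or the bits needed for a given accuracy [9].

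These feasibility guarantees evaluate the constraint at decisions with a common iteration index. In a physical system, however, the agents apply new decisions at slightly different moments. If one agent takes up a resource before another has released it, the capacity is exceeded even though every iterate is feasible. We know of no earlier work that determines the cost of preventing this.

This paper does so, keeping the problem class and the objective error of [1]. Its contributions are as follows.

1. We develop a *paced buffering* algorithm with one-bit messages. It is eventually feasible under lag $D_t$ and has error $O(\kappa D_t/(t\ln t\ln\ln t\cdots))$, where $\kappa=N^2FG/\epsilon$.
2. We prove a matching lower bound for randomized algorithms with unlimited local computation and $2^t$-bit messages. It uses two coupled constraints and holds whenever $\epsilon\le NF/6$.
3. For arbitrary finite message lengths, we characterize the attainable regular rates by $\sum_te_t/D_t=\infty$. Necessity holds even if all constants may depend on the problem, and already for two agents with smooth scalar costs. Thus a lag of one iteration excludes every rate $O(t^{-1-\delta})$, and a lag proportional to $t$ excludes every polynomial rate.
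4. We show that B-DPP tolerates lags of order $\sqrt t$. No finite-message or continuous algorithm with that tolerance has a better exponent.

Several ingredients are borrowed. It is classical that a small objective error does not locate a minimizer [10]. Our algorithm combines the buffering idea of [1] with the center-of-gravity method [11], [12] and Dantzig–Wolfe primal recovery [13]. Lemma 4 is the known discrepancy bound for the greater-than function (see [14]). Recursively nested one-dimensional instances were used for communication lower bounds in [15].

Section II states the model. Section III develops the algorithm, and Section IV gives the upper and lower bounds. Section V explains the obstruction on an example, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

The agents in $\mathcal V=\{1,\dots,N\}$, $N\ge2$, solve
$$\min_{x_i\in X_i,\ i\in\mathcal V}\ f(\mathbf x):=\sum_{i=1}^Nf_i(x_i)\quad\text{subject to}\quad g(\mathbf x):=\sum_{i=1}^Ng_i(x_i)\le\mathbf 0_p,\tag{1}$$
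where $(f_i,g_i,X_i)$ is private to agent $i$. Let $X=X_1\times\dots\times X_N$. The first two assumptions are the problem and connectivity conditions of [1].

**Assumption 1.**

1. Each $X_i$ is compact and convex, and $f_i$ and the entries of $g_i$ are convex on $X_i$.
2. $\|g_i(x_i)\|\le F$ and $|f_i(x_i)-f_i(\tilde x_i)|\le G$ for all $x_i,\tilde x_i\in X_i$.
3. Problem (1) has an optimum, with value $f^*$.
4. There are $\hat x_i\in\operatorname{relint}(X_i)$ with $g(\hat{\mathbf x})\le-\epsilon\mathbf 1_p$, where $\epsilon>0$.

**Assumption 2.** The links available at step $t$ form a directed graph $(\mathcal V,\mathcal E_t)$, and $(\mathcal V,\bigcup_{t=kB+1}^{(k+1)B}\mathcal E_t)$ is strongly connected for every $k\ge0$.

At step $t=1,2,\dots$, each agent sends $L_t$ bits over each outgoing link, reads its incoming messages, and outputs a decision $x_{i,t}\in X_i$. The lengths $L_t$ are fixed in advance. Each agent knows its index, the step number, the lag bound below, and $N,B,p,F,G,\epsilon$. It is not given a Slater point. In the lower bounds, messages and decisions may be arbitrary measurable functions of the local data, the received messages, and a shared random seed.

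**Assumption 3.** The lag bound is $D_t=\lceil ct^\nu\rceil$, where $c>0$, $0\le\nu\le1$, and $c\le1$ if $\nu=1$.

The case $D_t=1$ says only that agents do not switch at the same instant. The case $\nu=1$ covers clocks that run at different speeds. When the slowest agent applies its decision number $t$, the joint decision in force belongs to
$$\mathcal X_t=\{(x_{1,s_1},\dots,x_{N,s_N}):\ t\le s_i\le t+D_t\ \ \forall i\}.$$
With $\mathbf x_t=(x_{1,t},\dots,x_{N,t})$ and $v(\mathbf x)=\max\{0,\max_k[g(\mathbf x)]_k\}$, define
$$\mathrm{err}_t=\max\{0,f(\mathbf x_t)-f^*\},\qquad \mathrm{vio}_t=\max_{\mathbf x\in\mathcal X_t}v(\mathbf x).$$

Let $P(t)=t$ for $1\le t\le\mathrm e$ and $P(t)=tP(\ln t)$ for $t>\mathrm e$. Thus $P(t)=t\ln t\ln\ln t\cdots$, where the product includes every iterated logarithm that is at least one. Put
$$r_t=\frac{D_t}{P(t)},\qquad \rho=\frac{\epsilon}{NF}\in(0,1],\qquad\kappa=\frac{NG}{\rho}=\frac{N^2FG}{\epsilon}.$$
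A positive sequence $e_t\to0$ is *regular* if $e_s/e_t\to1$ uniformly over $t\le s\le t+D_t$ as $t\to\infty$. Appendix A shows that $r_t$ is regular.

## III. Algorithm Development

We begin with B-DPP, whose decisions are running averages $\bar x_{i,t}$ of points in $X_i$. Under Assumptions 1–2, with doubly stochastic weights whose positive entries are bounded away from zero and with buffer $C/\sqrt t$, [1, Theorem 1 and its proof] gives
$$f(\bar{\mathbf x}_t)-f^*\le\frac{C_f}{\sqrt t},\qquad g(\bar{\mathbf x}_t)\le\Big(\frac{N(C_0-1-C)}{\sqrt t}+\frac{NC_2}{t}\Big)\mathbf 1_p.\tag{2}$$
Here $C_f,C_0,C_2$ do not depend on $t$, and $C_0$ does not depend on $C$.

**Lemma 1.** In this setting, let $D_t=\lceil c\sqrt t\rceil$ and $C\ge C_0+2Fc$. Then B-DPP has $\mathrm{err}_t=O(1/\sqrt t)$, and $\mathrm{vio}_t=0$ for all large $t$.

*Proof.* For $t\le s\le t+D_t$, the point $\bar x_{i,s}$ is a convex combination of $\bar x_{i,t}$ and a point of $X_i$, the latter with weight at most $D_t/t$. Hence $g_i(\bar x_{i,s})\le g_i(\bar x_{i,t})+(2FD_t/t)\mathbf 1_p$. By (2), every entry of $g$ on $\mathcal X_t$ is at most $-N/\sqrt t+O(1/t)$. ∎

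The buffer thus pays for the movement of the decisions. To use a smaller buffer, we compute accurate solutions in the background and move between them very slowly.

Call $\mathbf z\in X$ an *$\eta$-plan* if $f(\mathbf z)\le f^*+NG\eta$ and $g(\mathbf z)\le\epsilon\eta\mathbf 1_p$. Call it a *reserve point* if $g(\mathbf z)\le-\frac\epsilon2\mathbf 1_p$.

**Lemma 2.** Suppose Assumptions 1–2 hold and $0<\eta\le1$. The agents can deterministically compute their components of an $\eta$-plan, or of a reserve point, in either of the following ways:

1. in $C_P(1+\ln(1/\eta))^2$ steps with one-bit messages, where $C_P$ depends only on $N,B,p,F,G,\epsilon$;
2. in $NB$ steps, with a message length that depends only on these constants and $\eta$.

*Proof.* See Appendix B. ∎

Divide time into blocks $[\tau_m,\tau_{m+1})$, where $\tau_0=1$ and $\tau_{m+1}=\tau_m+D_{\tau_m}$. Since $t+D_t$ is strictly increasing, a window $[t,t+D_t]$ that starts in block $m$ ends in block $m+1$.

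Fix a regular target $e_t$ with $\sum_te_t/D_t=\infty$, and define the buffer weight $\gamma_m=e_{\tau_m}/(2NG)$. By regularity, there is $m_0$ such that for all $m\ge m_0$ and all $t$ in block $m$,
$$\gamma_m\le1,\qquad|\gamma_{m+1}-\gamma_m|\le\frac{\rho\gamma_m}{16},\qquad\frac{11}{16}e_{\tau_m}\le e_t.\tag{3}$$

The agents travel along a polygonal path through plans $\mathbf z^1,\mathbf z^2,\dots$ and mix in a reserve point $\mathbf z^0$. Their position $\sigma_m$ on the path and their weights $w^m$ are
$$\sigma_{m_0}=1,\qquad\sigma_{m+1}=\sigma_m+\frac{\rho\gamma_m}{16}=\sigma_m+\frac{e_{\tau_m}}{32\kappa},\tag{4}$$
$$w^m_0=\gamma_m,\qquad w^m_k=(1-\gamma_m)\max\{0,1-|\sigma_m-k|\}\quad(k\ge1).\tag{5}$$
The weights sum to one, and $\sigma_m\to\infty$ by Appendix A. Plan $k$ is therefore used only in the finite nonempty set of blocks $M_k=\{m\ge m_0:|\sigma_m-k|<1\}$. Set $\eta_k=\min_{m\in M_k}\gamma_m/4$.

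**Algorithm 1: Paced buffering**

1. Each agent selects any $x_{i,0}\in X_i$ and outputs it before block $m_0$.
2. In the background, the agents use Lemma 2 to compute a reserve point $\mathbf z^0$, and then an $\eta_k$-plan $\mathbf z^k$ for $k=1,2,\dots$ in turn.
3. Throughout block $m\ge m_0$, agent $i$ outputs $\sum_kw^m_kz^k_i$. If a required point is unfinished when the block starts, it outputs $x_{i,0}$ instead.

**Lemma 3.** Suppose Assumptions 1–3 hold, $m\ge m_0$, and the points required in blocks $m$ and $m+1$ are finished in time. Then $g(\mathbf x)\le\mathbf 0_p$ and $f(\mathbf x)-f^*\le e_t$ for every $t$ in block $m$ and every $\mathbf x\in\mathcal X_t$.

*Proof.* Each component of $\mathbf x$ uses the weights $w^m$ or $w^{m+1}$. By (3)–(5),
$$\|w^{m+1}-w^m\|_1\le2|\gamma_{m+1}-\gamma_m|+2|\sigma_{m+1}-\sigma_m|\le\rho\gamma_m/4.$$
Apply Jensen's inequality to each agent, and then replace its weights by $w^m$. This gives
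$$g(\mathbf x)\le\sum_kw_k^mg(\mathbf z^k)+\frac{NF\rho\gamma_m}{4}\mathbf 1_p\le\Big(-\frac12+\frac14+\frac14\Big)\epsilon\gamma_m\mathbf 1_p=\mathbf 0_p.$$
The values of $f_i$ lie in an interval of length $G$, and the entries of $w^{m+1}-w^m$ sum to zero. The same argument therefore gives
$$f(\mathbf x)-f^*\le\Big(1+\frac14+\frac\rho8\Big)NG\gamma_m\le\frac{11}{16}e_{\tau_m}\le e_t.\qquad∎$$

**Remark 1.** Algorithm 1 is designed to identify the optimal rate. It computes centroids of polytopes and stores past local solutions, so it needs more computation and memory than B-DPP. We have not optimized the time at which its guarantee begins.

## IV. Convergence Analysis

We first give the rates that Algorithm 1 achieves.

**Theorem 1.** Suppose Assumptions 1–3 hold, and run Algorithm 1 in either of the following settings:

- (a) $e_t=128\kappa r_t$, with one-bit messages;
- (b) $e_t$ is any regular sequence with $\sum_te_t/D_t=\infty$, with the longer messages of Lemma 2.

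Then there is $t_1$, depending only on $N,B,p,F,G,\epsilon,c,\nu$ and the sequence $e$, such that
$$g(\mathbf x)\le\mathbf 0_p\quad\text{and}\quad f(\mathbf x)-f^*\le e_t\qquad\forall t\ge t_1,\ \forall\mathbf x\in\mathcal X_t.$$

*Proof.* See Appendix C. ∎

Part (a) is optimal up to an absolute constant, on every network.

**Theorem 2.** Suppose Assumption 3 holds and $\epsilon\le NF/6$. Fix any graph sequence, any randomized algorithm with $L_t\le2^t$, and any $t_1$. There is a linear program satisfying Assumption 1 with $p=2$ on which, with probability at least $1/4$, some $t\ge t_1$ has
$$\mathrm{vio}_t>0\quad\text{or}\quad\mathrm{err}_t>\kappa r_t/6000.$$

*Proof.* See Appendix D. ∎

The hard problem in Theorem 2 depends on $t_1$. The next theorem shows that the order of the rate cannot be improved by allowing problem-dependent constants, by assuming smoothness, or by accepting small violations.

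**Theorem 3.** Suppose Assumption 3 holds. Let $e_t>0$ and the message lengths satisfy one of the following:

- (a) $L_t\le2^t$ and $e_t=o(r_t)$;
- (b) the $L_t$ are arbitrary, $e_t$ is regular, and $\sum_te_t/D_t<\infty$.

Then there is a distribution over problems satisfying Assumption 1, with $N=2$, $p=1$, scalar decisions, and $C^\infty$ costs, such that every randomized algorithm with these message lengths has
$$\limsup_{t\to\infty}\frac{\mathrm{err}_t+\mathrm{vio}_t}{e_t}=\infty\quad\text{almost surely}.$$

*Proof.* See Appendix E. ∎

B-DPP exchanges real numbers, so it lies outside the finite-message model. Call a deterministic algorithm with real messages *continuous* if, for fixed constraints and network, each $\mathbf x_t$ depends continuously on the costs in the uniform norm. B-DPP is continuous by induction on $t$, because each of its primal updates minimizes a strongly convex function.

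**Corollary 1.** Suppose Assumption 3 holds, $e_t$ is regular, and $\sum_te_t/D_t<\infty$. For every continuous algorithm, there is a problem of the type in Theorem 3 on which $\mathrm{err}_t+\mathrm{vio}_t$ is not $O(e_t)$.

*Proof.* See Appendix F. ∎

Table I collects the consequences. Its second row shows that, at the lag tolerance established in Lemma 1, the rate of B-DPP can be improved only by logarithmic factors.

**Table I. Objective error with eventual feasibility under lag ($\delta>0$ is arbitrary)**

| Lag $D_t$ | B-DPP | Optimal order for $1\le L_t\le2^t$ | Unattainable by finite-message or continuous algorithms |
|---|---|---|---|
| constant | $O(1/\sqrt t)$ | $1/(t\ln t\ln\ln t\cdots)$ | $O(1/(t\ln^{1+\delta}t))$ |
| $\lceil c\sqrt t\rceil$ | $O(1/\sqrt t)$ | $1/(\sqrt t\ln t\ln\ln t\cdots)$ | $O(1/(\sqrt t\ln^{1+\delta}t))$ |
| $\lceil ct\rceil$ | not covered by Lemma 1 | $1/(\ln t\ln\ln t\cdots)$ | $O(1/\ln^{1+\delta}t)$ |

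**Remark 2.** The lag is essential to the lower bounds. If $\mathbf z$ is an $\eta$-plan with $\eta\le1/2$, then $(1-2\eta)\mathbf z+2\eta\mathbf z^0$ is feasible and has error at most $3NG\eta$. Without lag, the agents can jump between such points with $\eta=2^{-2^k}$, and Lemma 2 gives error $\exp(-\Omega(\sqrt t))$ with one-bit messages. A lag of one iteration slows this to about $1/t$.

**Remark 3.** The lower bounds concern guarantees that hold for all large $t$, like those in [1]. They do not assert that the error is large at every $t$. Some restriction on communication is also necessary, since agents that exchange their data exactly can output an optimum and never move again.

## V. A Resource Allocation Example

Iterated logarithms cannot be resolved in a simulation, so we illustrate the obstruction analytically. Two network slices share one unit of capacity:
$$\min_{x_1,x_2\in[0,1]}\ \underbrace{\varphi(x_1)+(\alpha-2)x_1}_{f_1}+\underbrace{(\beta-2)x_2}_{f_2}\quad\text{subject to}\quad x_1+x_2\le1.\tag{6}$$
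Here $\varphi$ is a public convex function with $\varphi(0)=0$ and $|\varphi'|\le1$, while $\alpha,\beta\in[0,1]$ are private. With $g_i=x_i-\frac12$, Assumption 1 holds for $F=\epsilon=\frac12$ and $G=3$.

Let $\psi(x)=\varphi(x)-(\beta-\alpha)x$, with minimum $\psi^*$ on $[0,1]$, and let $s_t=1-x_{1,t}-x_{2,t}$ be the idle capacity. Then
$$f(\mathbf x_t)-f^*=\psi(x_{1,t})-\psi^*+(2-\beta)s_t.$$
Writing $d_t=\mathrm{err}_t+\mathrm{vio}_t$, we obtain $-\mathrm{vio}_t\le s_t\le\mathrm{err}_t$ and
$$\psi(x_{1,t})-\psi^*\le2d_t.\tag{7}$$

For $t'=t+D_t$, both $(x_{1,t'},x_{2,t})$ and $(x_{1,t},x_{2,t'})$ belong to $\mathcal X_t$. Hence
$$x_{1,t'}-x_{1,t}\le\mathrm{vio}_t+s_t,\qquad x_{1,t}-x_{1,t'}\le\mathrm{vio}_t+s_{t'}.$$
Summing over the blocks between two block starts $T<T'$ gives
$$|x_{1,T'}-x_{1,T}|\le2\sum_{T\le\tau_m\le T'}d_{\tau_m}.\tag{8}$$

In words, capacity must lie idle while it changes hands. For $\varphi=0$, the whole capacity belongs to slice 1 if $\alpha<\beta$ and to slice 2 if $\alpha>\beta$. By (8), an algorithm that promises a small total error after time $T$ must know by time $T$ which case holds. Finitely many bits cannot settle this when $\alpha$ and $\beta$ are very close.

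The comparison can be postponed only for a number of steps that is a bounded tower of exponentials in $T$. So the algorithm must be able to afford one full reallocation in each such period. This explains the rate, because $\int_T^{\exp T}dt/P(t)=1$ for every $T\ge1$.

## VI. Conclusion

We have determined the optimal anytime rate for coupling constrained convex optimization when feasibility must survive lags of order $t^\nu$. For message lengths from one to $2^t$ bits and $\epsilon\le NF/6$, it is $\kappa D_t/P(t)$ up to absolute constants. For arbitrary finite lengths, the attainable regular rates are those with $\sum_te_t/D_t=\infty$. In particular, B-DPP has the optimal exponent for lags of order $\sqrt t$. Whether the optimal rate can be reached with updates as simple as those of B-DPP remains open.

## Appendix

### A. Properties of $P$ and of the Blocks

Let $H(t)=\int_1^tds/P(s)$. Since $P(t)\ge t$, we have $H(t)\le\ln t$. The substitution $s=\mathrm e^u$ gives
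$$H(\mathrm e^t)=H(t)+1\qquad(t\ge1).\tag{9}$$

The function $P$ is continuous and piecewise smooth. The quantity $\zeta(t)=tP'(t)/P(t)$ equals $1$ on $(1,\mathrm e)$ and satisfies $\zeta(t)=1+\zeta(\ln t)/\ln t$ afterwards. Thus $1\le\zeta\le2$ on $(1,\mathrm e^{\mathrm e})$. The same holds beyond by induction, because $1+2/\mathrm e<2$. Consequently,
$$1\le P(s)/P(t)\le(s/t)^2\qquad(s\ge t\ge1).\tag{10}$$

For $\nu<1$, we have $s/t\to1$ and $D_s/D_t\to1$ uniformly on $[t,t+D_t]$, so $r_t$ is regular by (10). For $\nu=1$, regularity follows from (10), $r_t=(D_t/t)/P(\ln t)$, and $\ln s/\ln t\to1$.

For large $m$, we have $\tau_{m+1}\le2\tau_m$ and hence $D_{\tau_{m+1}}\le2D_{\tau_m}$. For regular $e$, the sum of $e_t/D_t$ over block $m$ therefore lies between $e_{\tau_m}/3$ and $2e_{\tau_m}$ for large $m$. So $\sum_te_t/D_t$ and $\sum_me_{\tau_m}$ converge or diverge together. Also, by (10), for large $m$,
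$$H(\tau_{m+1})-H(\tau_m)\le r_{\tau_m}\le4\big(H(\tau_{m+1})-H(\tau_m)\big).\tag{11}$$
In particular, $\sum_tr_t/D_t=\infty$.

Write $\exp^{(j)}$ for the $j$-fold exponential. For a block start $T$, let $T^\sharp$ be the first block start that is at least $\exp^{(5)}(T)$. For large $T$ we have $T^\sharp\le\exp^{(6)}(T)$, so $H(T^\sharp)-H(T)\le6$ by (9). Since $r_t\le1/\ln t$ for large $t$, (11) gives
$$\sum_{T\le\tau_m\le T^\sharp}r_{\tau_m}\le25,\qquad r_{T^\sharp}\le\frac1{\exp^{(4)}(T)}.\tag{12}$$

### B. Proof of Lemma 2

Any $NB$ consecutive steps contain $N-1$ complete connectivity windows. In each window, flooded information reaches a new agent unless all agents already have it. So all agents can share their data in $NB$ steps with long messages. With one-bit messages, a designated agent can share one bit in $NB$ steps, each agent forwarding the OR of the bits it holds.

Subtract constants so that $f_i(x_{i,0})=0$. For $\Lambda,\delta>0$, let $\Delta=\{\lambda\ge\mathbf 0_p:\mathbf 1_p^T\lambda\le\Lambda\}$ and $\mathcal L(\mathbf x,\lambda)=f(\mathbf x)+\langle\lambda,g(\mathbf x)\rangle$. We show how to find $\mathbf z\in X$ with
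$$f(\mathbf z)+\Lambda v(\mathbf z)=\max_{\lambda\in\Delta}\mathcal L(\mathbf z,\lambda)\le f^*+\delta.\tag{13}$$
The procedure uses only feasibility of the problem, the bound $G$, and a bound $2F$ on the entries of each $g_i$.

*Queries.* To query $\lambda^j\in\Delta$, agent $i$ finds $x_i^j$ minimizing $f_i+\langle\lambda^j,g_i\rangle$ to within $\delta/(4N)$. It rounds $f_i(x_i^j)$ and the entries of $g_i(x_i^j)$ upward to multiples of $\delta/(4N(1+\Lambda))$ and shares them. The sums define a common affine function $h_j$ with
$$\mathcal L(\mathbf x^j,\cdot)\le h_j\le\mathcal L(\mathbf x^j,\cdot)+\delta/4\quad\text{on }\Delta.$$
Weak duality gives $h_j(\lambda^j)\le f^*+\delta/2$. The oscillation of $h_j$ on $\Delta$ is at most $\omega=4\Lambda NF+\delta$.

Put $\vartheta=\delta/(2\omega)$. Suppose that for every $\lambda\in\Delta$, the set $(1-\vartheta)\lambda+\vartheta\Delta$ contains a point $\lambda'$ with $h_j(\lambda')\le h_j(\lambda^j)$ for some $j$. Then $h_j(\lambda)\le h_j(\lambda')+\vartheta\omega\le f^*+\delta$, so $\max_\Delta\min_jh_j\le f^*+\delta$. By the minimax theorem, some probability vector $\pi$ satisfies $\max_\Delta\sum_j\pi_jh_j\le f^*+\delta$. The agents select $\pi$ by a common rule, and $z_i=\sum_j\pi_jx_i^j$ satisfies (13) by convexity.

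*Choice of queries.* With long messages, query all points of a sufficiently fine finite grid in $\Delta$ at once.

With one-bit messages, start from $\Delta$, query the centroid $\lambda^j$ of the current set, and keep its part where $h_j\ge h_j(\lambda^j)$. If $h_j$ is constant, the required property already holds. Otherwise we use Grünbaum's theorem [12]: a half-space bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. After $O(p\ln(1/\vartheta))$ queries, the remaining volume is below $\vartheta^p\operatorname{vol}(\Delta)$. Each set $(1-\vartheta)\lambda+\vartheta\Delta$ then contains a discarded point, as required.

*Plans and reserve point.* Take $\Lambda=2NG/\epsilon$ and $\delta=NG\eta$, and write $v=v(\mathbf z)$. The point $(\epsilon\mathbf z+v\hat{\mathbf x})/(\epsilon+v)$ is feasible, so $f^*\le f(\mathbf z)+NGv/\epsilon$. With (13), this gives $v\le\epsilon\eta$ and $f(\mathbf z)\le f^*+NG\eta$.

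For a reserve point, apply the procedure to zero costs and the functions $g_i+(\epsilon/N)\mathbf 1_p$, with $\Lambda=1$ and $\delta=\epsilon/2$.

In the one-bit version, both the number of queries and the number of bits per query are $O(1+\ln(1/\eta))$, with constants depending only on $N,p,F,G,\epsilon$. ∎

### C. Proof of Theorem 1

Let $T_k^-$ and $T_k^+$ be the starts of the first and last blocks in $M_k$. By Lemma 3, it suffices to show that $\mathbf z^k$ is finished before $T_k^-$ for all large $k$. All thresholds below depend only on the quantities listed in the theorem.

*Setting (b).* Plan $k$ is finished by time $(k+1)NB$. The increments of $\sigma_m$ tend to zero, so $T_k^-/k\ge(\min M_k)/k\to\infty$.

*Setting (a).* Here (4) reads $\sigma_{m+1}-\sigma_m=4r_{\tau_m}$. The positions $\sigma_m$ for $m\in M_k$ differ by less than $2$, so (11) gives $H(T_k^+)-H(T_k^-)<1/2$. By (9),
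$$H(T_k^-)-H(\ln T_k^+)>1/2.$$
On the other hand, applying (9) twice gives
$$H(T)-H(T^{1/4})=H(\ln\ln T)-H(\ln\ln T-\ln4)\to0\qquad(T\to\infty).$$
Hence $\ln T_k^+\le(T_k^-)^{1/4}$ for large $k$.

By (10), $\gamma_m=64r_{\tau_m}/\rho\ge64/\tau_m^2$. So $\eta_j\ge(T_k^+)^{-2}$ for all $j\le k$. By (11), $k<\sigma_{\min M_k}+1=O(\ln T_k^-)$. Lemma 2 now shows that plan $k$ is finished by time
$$O\big(k\ln^2T_k^+\big)=O\big((T_k^-)^{1/2}\ln T_k^-\big),$$
which is less than $T_k^-$ for large $k$. ∎

### D. Proof of Theorem 2

For a time $T$, put
$$R(T)=2^{1+N^2\sum_{t\le T}L_t},\qquad n(T)=\lceil\exp(5R(T))\rceil.$$
If $L_t\le2^t$, then $n(T)\le\exp^{(3)}(T)$ for large $T$. Let $\mu_n$ be the distribution on pairs $a\ne b$ in $\{1,\dots,n\}$ with probabilities proportional to $1/|a-b|$.

**Lemma 4.** Let $(a,b)\sim\mu_{n(T)}$. Split the agents into two groups, with the data of the first depending only on $a$ and those of the second only on $b$. Any guess of $\operatorname{sign}(b-a)$ made by the first group at time $T$ is correct with probability at most $3/4$, for every value of the seed.

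*Proof.* Fix the seed and write $n=n(T)$, $R=R(T)$. The inputs that produce a given list of messages and a given guess form a product set $I\times J$. There are at most $R$ such sets.

Hilbert's inequality [16] states that the matrix with entries $1/(b-a)$ off the diagonal and zeros on it has spectral norm at most $\pi$. Hence its entries over $I\times J$ sum to at most $\pi n$ in absolute value.

The normalizing constant of $\mu_n$ is $2\sum_{d=1}^{n-1}(n-d)/d\ge2n(\ln n-1)\ge8nR$. The expected product of the guess and $\operatorname{sign}(b-a)$ is therefore at most $\pi/8<1/2$. ∎

*The problem.* Take disjoint groups $\mathcal A,\mathcal B$ of $n_0=\lfloor N/2\rfloor\ge N/3$ agents. Any remaining agent has zero cost and zero constraint function. Each agent in a group chooses $(u_i,s_i)\in[-1,1]\times[0,2]$. For $\alpha\ne\beta$ in $[0,1]$, set
$$f_i=\tfrac G4(s_i+\alpha u_i),\quad g_i=\tfrac F2u_i(1,-1)^T-\tfrac{\epsilon}{2n_0}s_i(1,1)^T\qquad(i\in\mathcal A),$$
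$$f_i=\tfrac G4(s_i-\beta u_i),\quad g_i=-\tfrac F2u_i(1,-1)^T-\tfrac{\epsilon}{2n_0}s_i(1,1)^T\qquad(i\in\mathcal B).$$
Let $K=n_0F/(2\epsilon)$, which is at least $1$. Then $\|g_i\|^2\le F^2/2+2\epsilon^2/n_0^2\le F^2$, and each $f_i$ varies by at most $G$. The point $u_i=0$, $s_i=1$ has Slater margin $\epsilon$. So Assumption 1 holds.

Let $U$ and $W$ be the means of $u_i$ over $\mathcal A$ and $\mathcal B$, and let $S$ be the mean of $s_i$ over both groups. The constraint is $K|U-W|\le S$, and the cost is $\frac{n_0G}4(2S+\alpha U-\beta W)$. Put $\xi=\operatorname{sign}(\beta-\alpha)$. Every feasible point satisfies
$$2S+\alpha U-\beta W+|\alpha-\beta|=2S+\beta(U-W)+|\alpha-\beta||U-\xi|\ge S+|\alpha-\beta||U-\xi|.$$
The left side vanishes at $U=W=\xi$, $S=0$. Hence, at every feasible point,
$$f-f^*\ge\frac{n_0G}4\big(S+|\alpha-\beta||U-\xi|\big).\tag{14}$$

*The reduction.* Choose a large block start $T\ge t_1$. Let $n=n(T)$, $(a,b)\sim\mu_n$, $\alpha=a/n$, and $\beta=b/n$. Consider a run in which $\mathrm{vio}_t=0$ and $\mathrm{err}_t\le\kappa r_t/6000$ for all $t\ge T$.

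For $t\ge T$ and $t'=t+D_t$, the decision with $\mathcal A$ at index $t'$ and $\mathcal B$ at index $t$ is feasible. So $K|U_{t'}-W_t|\le S_{t'}+S_t$. We also have $K|U_t-W_t|\le S_t$. Since $Kn_0G/4\ge\kappa/72$, (14) yields
$$|U_{t'}-U_t|\le\frac{72}\kappa(\mathrm{err}_{t'}+2\,\mathrm{err}_t).$$
Summing over blocks and using (12) gives $|U_{T^\sharp}-U_T|\le216\cdot25/6000=0.9$. By (14) and (12),
$$|U_{T^\sharp}-\xi|\le\frac{4n\,\mathrm{err}_{T^\sharp}}{n_0G}=O\Big(\frac{\exp^{(3)}(T)}{\exp^{(4)}(T)}\Big),$$
which is below $0.1$ if $T$ was chosen large enough.

Thus $\operatorname{sign}(U_T)=\xi$ in every such run. Group $\mathcal A$ knows $U_T$ at time $T$, so by Lemma 4 these runs have probability at most $3/4$. For some fixed $(a,b)$, their probability over the seed is then at most $3/4$. ∎

### E. Proof of Theorem 3

We build $\varphi$ in (6) so that locating the optimum requires infinitely many independent comparisons.

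*Construction.* Level $k$ consists of disjoint closed intervals of a common length $\ell_k$, with integer labels increasing from left to right. Level $0$ is $[0,1]$, with label $0$.

Suppose level $k-1$ is given, and write $\ell=\ell_{k-1}$. For a block start $T_k$ to be chosen below, let $n_k=n(T_k)$ and $\ell_k=\ell/(8n_k)$. Inside each interval of level $k-1$, with label $q$, place:

- its central half, with label $2n_kq$;
- $n_k-1$ intervals of length $\ell_k$ in its left quarter, with labels $2n_kq+j$ for $j=-(n_k-1),\dots,-1$;
- $n_k-1$ such intervals in its right quarter, with labels $2n_kq+j$ for $j=1,\dots,n_k-1$.

Arrange them in order of their labels, with gaps of length at least $\ell_k$. The intervals with $j\ne0$ form level $k$. All labels increase from left to right and are at most $Q_k=\prod_{j\le k}2n_j$ in absolute value.

Let $\chi_k$ equal the label on each placed interval, including the central halves. Interpolate across the gaps with rescaled copies of one fixed monotone $C^\infty$ step that is flat at both ends, and extend by constants. Then $\chi_k$ is smooth and nondecreasing. Put
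$$\theta_k=2^{-k}/\max\{Q_k,\|\chi_k\|_{C^k}\}.$$
With $k$ and the earlier levels fixed, $1/\theta_k=O(n_k^{k+1})$.

Now choose $T_k$ and a later block start $T_k'$ so that
$$2k\sum_{T_k\le\tau_m\le T_k'}e_{\tau_m}\le\frac{\ell_{k-1}}8,\qquad2k\,e_{T_k'}<\frac{\theta_k\ell_{k-1}}8.\tag{15}$$

- In case (a), take $T_k'=T_k^\sharp$ and $T_k$ large. The first inequality follows from (12) and $e_t=o(r_t)$. The second follows from (12) and $n_k\le\exp^{(3)}(T_k)$.
- In case (b), $\sum_me_{\tau_m}$ converges. Choose $T_k$ so that the whole tail satisfies the first inequality, and then choose $T_k'$ large.

Define $\varphi(0)=0$ and $\varphi'=\sum_k\theta_k\chi_k$. This function is convex and $C^\infty$, and $|\varphi'|\le1$.

Draw $(a_k,b_k)\sim\mu_{n_k}$ independently for $k\ge1$. Starting from $\alpha_0=\beta_0=0$, set
$$\alpha_k=2n_k\alpha_{k-1}+a_k,\quad\beta_k=2n_k\beta_{k-1}+b_k,\quad\alpha=\sum_k\theta_k\alpha_k,\quad\beta=\sum_k\theta_k\beta_k.$$
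Since $0\le\alpha_k,\beta_k<Q_k$, we have $\alpha,\beta\in[0,1]$. This defines a random problem (6).

*Location of the optimum.* The integers $q_k=\beta_k-\alpha_k$ satisfy $q_k=2n_kq_{k-1}+b_k-a_k$. They therefore label nested intervals $I_k$, which share a point $x^*$. We have
$$\psi(x)-\psi(x^*)=\sum_k\theta_k\int_{x^*}^x(\chi_k(u)-q_k)\,du.$$
Every term is nonnegative, because $\chi_k$ is nondecreasing and $\chi_k(x^*)=q_k$. So $x^*$ minimizes $\psi$.

Let $c_k$ be the midpoint of $I_{k-1}$ and $\xi_k=\operatorname{sign}(b_k-a_k)$. The point $x^*$ lies beyond the central half of $I_{k-1}$, on side $\xi_k$. On that central half, $|\chi_k-q_k|\ge1$. Keeping only term $k$ gives
$$\xi_k(x-c_k)\le\ell_{k-1}/8\quad\Longrightarrow\quad\psi(x)-\psi^*\ge\theta_k\ell_{k-1}/8.\tag{16}$$

*A fast run wins all late comparisons.* Let $\Gamma_k$ be the event $\xi_k(x_{1,T_k}-c_k)>0$. Suppose $\limsup_td_t/e_t<\infty$. Then, for all large $k$, we have $d_t\le ke_t$ for every $t$.

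For such $k$, (7), (15), and (16) give $\xi_k(x_{1,T_k'}-c_k)>\ell_{k-1}/8$. Also, (8) and (15) give $|x_{1,T_k'}-x_{1,T_k}|\le\ell_{k-1}/8$. Hence $\Gamma_k$ occurs for all large $k$.

*This has probability zero.* Condition on the seed and on all pairs except $(a_k,b_k)$. Then $c_k$ is fixed, $\alpha$ depends only on $a_k$, and $\beta$ depends only on $b_k$. By Lemma 4, $\Gamma_k$ has conditional probability at most $3/4$.

Let $\mathcal F_k$ be generated by the seed and the first $k$ pairs, and let $\Omega_j=\bigcap_{k\ge j}\Gamma_k$. It follows that $\Pr(\Omega_j\mid\mathcal F_{k-1})\le3/4$ for all $k\ge j$. By Lévy's zero-one law, these conditional probabilities converge almost surely to the indicator of $\Omega_j$. Thus $\Pr(\Omega_j)=0$ for every $j$, which proves the theorem. ∎

### F. Proof of Corollary 1

The costs in (6) belong to the set $\mathcal C$ of convex $3$-Lipschitz functions on $[0,1]$ that vanish at zero. This set is compact in the uniform norm. The decision $\mathbf x_t$ of a continuous algorithm is therefore uniformly continuous on $\mathcal C\times\mathcal C$.

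For each $t$, choose a finite net of $\mathcal C$ such that replacing both costs by their nearest net elements changes each component of $\mathbf x_t$ by at most $\min_{s\le t}e_s$. Define a second algorithm on the complete two-agent network. At step $t$, the agents exchange the indices of these net elements and output the first algorithm's decisions at time $t$ for them.

The second algorithm has finite message lengths fixed in advance. Its value of $\mathrm{err}_t+\mathrm{vio}_t$ differs from that of the first by at most $8e_t$. Theorem 3(b), applied to the second algorithm, gives the required problem. ∎
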